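# Average-case certification of a unitary gate under arbitrary log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a $d$-dimensional device equals a target unitary or is $\varepsilon$-far from it in diamond distance costs $\Theta(d/\varepsilon^2)$ queries without quantum memory. Jeon and Oh showed that $O(1/\varepsilon^2)$ queries suffice for almost all errors in one ensemble of unitaries, and asked for a counterpart for general channels. We give one for every log-concave distribution of channels. If the distribution is known and a fraction $\delta$ of it may be missed, a single fixed input state certifies the gate with $O(\min\{d,\log(1/\delta)\}/\varepsilon^2)$ queries. For some such distributions, no algorithm without quantum memory does better. If the distribution is also Clifford invariant, the standard fidelity test, which needs no knowledge of it, misses only a fraction $e^{-d}$ with $O(1/\varepsilon^2)$ queries. We also treat log-concave distributions of Lindblad generators of bounded strength, which include purely coherent errors. The hardest of these cost $\Theta(\min\{d,\log^2(d/\delta)\}/\varepsilon^2)$ queries without quantum memory. With quantum memory and small fixed $\delta$ they cost $\Theta(\log d/\varepsilon)$, and for unitary errors inverse queries do not lower this order. The upper bounds use the recently proved Kannan–Lovász–Simonovits inequality.

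## I. Introduction

The diamond distance bounds the error of a gate on every input, but it is expensive to test. An error can be confined to one unknown direction of a $d$-dimensional space, and an experiment must then search for that direction. Certification of an $n$-qubit gate therefore takes a number of queries exponential in $n$ [1–4]. The average infidelity is cheap to measure, but it controls the diamond distance only up to a power of $d$ [4,9,10].

Jeon and Oh [1] argued that this hardness is atypical. They drew a Haar-random unitary conditioned to lie at distance $\varepsilon$ from the target. Using eigenvalue repulsion, they proved that $O(1/\varepsilon^2)$ queries detect all but an $\exp(-\Omega(d))$ fraction of these errors. They left open the extension to general channels, and noted that one must first decide what an average channel is.

No single answer to that question describes all devices. Noise has preferred bases, systematic offsets and correlations, and what is known about it changes with each calibration. A convincing average-case theorem should hold for a whole class of noise models.

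We prove such a theorem for all log-concave distributions of channels. This class contains the uniform distribution on every convex family of channels, and it is closed under Bayesian updating on calibration data from single uses of the gate. For each distribution in the class, certification has a cost bounded independently of the dimension. Neither symmetry nor independence is needed. The reason is complete positivity: in a log-concave ensemble, a large error in an unpredictable direction must come with stochastic noise that a fixed input can detect. Random coherent errors are better described by their generators, and for log-concave generators we find a cost polynomial in $n$.

Section II defines the task and the ensembles, and Sec. III reviews earlier work. Sections IV and V treat channels and generators, respectively. Section VI discusses limitations. The appendices contain the full proofs.

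## II. Problem setup

As in Ref. [1], all operations other than the device are ideal. Composing the device with the inverse of the target reduces the target to the identity channel $\mathcal I$ on $\mathbb C^d$, where $d=2^n\ge2$. For a channel $\mathcal E$, write $D(\mathcal E)=\|\mathcal E-\mathcal I\|_\diamond$. We test

$$H_0:\ \mathcal E=\mathcal I\qquad\text{against}\qquad H_1:\ D(\mathcal E)\ge\varepsilon .$$

An *ensemble* $\mu$ is a probability distribution of channels. The channel is drawn once and is the same in every query. An **$(\varepsilon,\delta)$-certifier for $\mu$** is an algorithm with two properties:

1. It accepts $\mathcal I$ with probability at least $2/3$.
2. Outside a set of $\mu$-measure at most $\delta$, it rejects each channel with $D\ge\varepsilon$ with probability at least $2/3$.

The algorithm may depend on $\mu$. All certifiers constructed below accept $\mathcal I$ with certainty.

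An *incoherent* algorithm measures after each query and keeps only classical data. It may use ancillas and choose its inputs adaptively. A *coherent* algorithm may apply arbitrary quantum operations between queries. Inverse queries are allowed only where stated.

A distribution on a finite-dimensional real vector space is *log-concave* if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex. The value $V=+\infty$ is allowed. Log-concavity is preserved by affine maps, by products of measures, and by reweighting with a log-concave function. We consider two classes.

**Log-concave channel ensembles.** Here the Choi matrix of $\mathcal E$ has a log-concave distribution. Examples are:

- the uniform distribution on a compact convex set of channels, such as a diamond ball around $\mathcal I$ or the mixtures of a list of faults;
- a Gaussian of arbitrary mean and covariance restricted to such a set;
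- the posterior of any of these after an incoherent experiment, since each outcome probability is affine in the Choi matrix.

**Log-concave generator ensembles.** Every Lindblad generator can be written as

$$\mathcal L(X)=-i[H,X]+\sum_aJ_aXJ_a^\dagger-\tfrac12\{A,X\},\qquad A=\sum_aJ_a^\dagger J_a,$$

with $H$ Hermitian and with $H$ and all $J_a$ traceless. The matrices $H$ and $A$ are then linear functions of $\mathcal L$ [20]. We require that $\mathcal E=e^{\mathcal L}$, where $\mathcal L$ is log-concave and almost surely has strength

$$g:=\|H\|+\|A\|\le\tfrac12 .$$

Hamiltonian coefficients and decay rates may have arbitrary means and correlations within this class, and the terms need not be local. The case $A=0$ gives unitary errors.

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We also use

$$\tau(X)=\frac{\operatorname{Tr}X}{d},\qquad X^\circ=X-\tau(X)I,\qquad k=\ln\frac1\delta,\qquad \ell=\ln\frac d\delta .$$

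The letters $c,C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta\le1/10$.

## III. Background and contributions

The worst case is settled. Building on Refs. [1,2], Chen, Wang and Zhang [4] obtained the complexities $\Theta(d/\varepsilon^2)$ for incoherent algorithms, $\Theta(d/\varepsilon)$ for coherent algorithms, and $\Theta(\sqrt d/\varepsilon)$ given a dilation and its inverse. Bao and Wang [5] extended the last bound to estimating the distance between unitaries.

Dimension-independent tests are known for weaker distances [3,6] and under a promise of depolarizing noise [7]. Diamond distances of certain invariant random channels have been computed asymptotically [8]. The closest result to ours is the average-case theorem of Ref. [1]. We know of no earlier certification bound in diamond distance that covers general log-concave ensembles.

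The table summarizes our results. In the last two rows, upper bounds hold for every ensemble in the class, and lower bounds hold for some ensemble when $\varepsilon$ and $\delta$ are below absolute constants.

| | Incoherent | Coherent | Coherent with inverse, unitary errors |
|---|---|---|---|
| Worst case [1,2,4] | $\Theta(d/\varepsilon^2)$ | $\Theta(d/\varepsilon)$ | $\Theta(\sqrt d/\varepsilon)$ |
| Log-concave channels | $\Theta(\min\{d,k\}/\varepsilon^2)$ | $O(\log d/\varepsilon)$ at fixed $\delta$ | not applicable |
| Log-concave generators | $\Theta(\min\{d,\ell^2\}/\varepsilon^2)$ | $\Theta(\log d/\varepsilon)$ at fixed $\delta$ | $\Theta(\min\{\sqrt d,\ell\}/\varepsilon)$ |

There are two main new steps. Lemma 2 is a dimension-free inequality for log-concave channels. Lemma 3 chooses the input state so that the cost depends only logarithmically on $1/\delta$.

Several ingredients come from elsewhere. The main one is the Kannan–Lovász–Simonovits (KLS) inequality, proved in Refs. [13,14]. Matrix concentration from a Poincaré inequality is due to Aoun, Banna and Youssef [16] and to Huang and Tropp [17], whose symmetrization we use. Separating the identity component of a channel is related to the leading-Kraus approximation [21]. Survival tests, and the optimization of their inputs against infidelity, are studied in Refs. [11,12]. The exponential potential in Lemma 3 resembles the one used in boosting [26]. Repeating a gate on a dyadic schedule follows Refs. [4,22].

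## IV. Log-concave ensembles of channels

### A. Query complexity for incoherent algorithms

**Theorem 1.** *Every log-concave channel ensemble has a nonadaptive incoherent $(\varepsilon,\delta)$-certifier that uses one fixed input state and*

$$N=O\!\left(\frac{\min\{d,\ \log(1/\delta)\}}{\varepsilon^2}\right)$$

*queries. Conversely, for each $d,\varepsilon,\delta$ there is a log-concave channel ensemble for which every incoherent certifier, adaptive or not, needs this order of queries.*

The logarithm makes the result stable under modeling errors. If the true distribution has density at most $M$ relative to $\mu$, it suffices to replace $\delta$ by $\delta/M$. In particular, conditioning on the event $D\ge\varepsilon$ adds only $O(\varepsilon^{-2}\log(1/\mu\{D\ge\varepsilon\}))$ queries.

For a density matrix $\rho$, which we call the *probe*, let $|\psi_\rho\rangle$ purify $(\rho+I/d)/2$. Define

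$$r_\rho(\mathcal E)=1-\langle\psi_\rho|(\mathcal E\otimes\mathcal I)(|\psi_\rho\rangle\langle\psi_\rho|)|\psi_\rho\rangle .$$

> **Algorithm 1: Fixed-probe test**
>
> **Input:** a probe $\rho$ and a number of rounds $N$.
>
> 1. In each round, prepare $|\psi_\rho\rangle$, apply the channel to its first half, and measure whether the state is still $|\psi_\rho\rangle$.
> 2. Accept if the state survives in all rounds. Otherwise reject.

With $N=\lceil3/s\rceil$, this test rejects any channel with $r_\rho\ge s$ with probability at least $0.9$.

To analyze it, take Kraus operators $K_a$ of $\mathcal E$ and put

$$W=\sum_a\overline{\tau(K_a)}\,K_a^\circ,\qquad B=\sum_aK_a^{\circ\dagger}K_a^\circ .$$

Both matrices are linear functions of $\mathcal E$. The first controls the diamond distance, and the second controls what a probe detects.

**Lemma 1.** *For every channel and every probe,*

$$D\le4\|W\|+2\tau(B),\qquad \|W\|^2\le\|B\|,\qquad r_\rho\ge\tfrac14\operatorname{Tr}\rho B+\tfrac12\tau(B).$$

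A probe is chosen before the channel is drawn, so it responds to $\|\mathbb EB\|$ and not to $\mathbb E\|B\|$. For a phase error on one Haar-random direction, these quantities differ by a factor of order $d$. The next lemma shows that in a log-concave ensemble the smaller one already controls $W$.

**Lemma 2.** *Let $\nu$ be a log-concave channel ensemble with $\|\mathbb E_\nu B\|\le\beta$. For every $u\ge1$,*

$$\nu\{\|W\|>C\sqrt{u\beta}\}\le e^{-u}.$$

*If $\nu$ is invariant under conjugation by Clifford unitaries, the same bound holds with threshold $C(1+u/d)\sqrt\beta$.*

The probe is the solution of a convex program. We state the lemma in a form that also applies to generators.

**Lemma 3.** *Let $\mu$ be log-concave with bounded support. Let $Q(z)\succeq0$ be a continuous matrix function such that $\operatorname{Tr}\rho Q(z)$ is convex in $z$ for every density matrix $\rho$. Fix $s>0$ and $0<\delta<1$. Let $\rho$ be any density matrix that minimizes*

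$$Z(\rho)=\mathbb E_\mu\exp\!\left(-\frac ks\operatorname{Tr}\rho Q\right).\tag{1}$$

*Then at least one of the following holds.*

*(i) $\mu\{\operatorname{Tr}\rho Q\le s\}\le\delta$.*

*(ii) The probability measure $\nu\propto e^{-(k/s)\operatorname{Tr}\rho Q}\mu$ is log-concave, satisfies $\|\mathbb E_\nu Q\|\le2s$, and obeys $\mu(S\cap\{\operatorname{Tr}\rho Q\le s\})\le\nu(S)/\delta$ for every event $S$.*

*Proof sketch of Theorem 1.* Take $Q=B$. The measure $\nu$ plays the role of the posterior after the test has been passed. If some input still saw a large error under $\nu$, moving the probe toward it would decrease $Z$. Thus $\|\mathbb E_\nu B\|$ is small. Since $\nu$ is again log-concave, Lemmas 1 and 2 show that almost every channel that passes has small diamond distance. The lower bound uses random mixtures of about $\min\{d,k\}$ single-level phase errors. The proofs are in Appendices A and C. ∎

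### B. Symmetric ensembles

Conjugation by a unitary $U$ replaces each Kraus operator $K_a$ by $UK_aU^\dagger$. If the ensemble is invariant under enough such conjugations, the probe is explicit. The individual channels need not have any symmetry.

Let $r(\mathcal E)=\tau(B)$ be the entanglement infidelity. The *random-state test* [1,2] prepares a Haar-random state in each round and checks that it survives. It uses no ancilla, and a round fails with probability $dr/(d+1)$.

**Theorem 2.** *Let $\mu$ be a log-concave channel ensemble, and let $0<s\le1$.*

*(a) If $\mu$ is invariant under Pauli conjugation, then*

$$\mu\{r\le s\ \text{ and }\ D>C\sqrt{s\log(1/\delta)}\}\le\delta ,$$

*and the random-state test attains the upper bound of Theorem 1.*

*(b) If $\mu$ is invariant under Clifford conjugation, then*

$$\mu\{r\le s\ \text{ and }\ D>C\sqrt s\}\le e^{-d},$$

*and the random-state test with $O(1/\varepsilon^2)$ queries is an $(\varepsilon,e^{-d})$-certifier.*

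Part (b) is the extension to general channels asked for in Ref. [1]. It has the same algorithm, the same order of queries, and an exceptional fraction of the same form. It applies, for example, to the uniform distribution on any diamond ball around $\mathcal I$. For comparison, the best inequality valid for all channels is $D=O(\sqrt{dr})$ [4].

## V. Log-concave ensembles of generators

Unitary channels are extreme points of the set of channels. A log-concave channel ensemble supported on them is therefore a single point. Random coherent errors instead belong to our second class, where a logarithmic dependence on $d$ is unavoidable.

### A. Query complexity for incoherent algorithms

**Theorem 3.** *For every log-concave generator ensemble, Algorithm 1 with a suitable probe is an $(\varepsilon,\delta)$-certifier with*

$$N=O\!\left(\frac{\min\{d,\ \log^2(d/\delta)\}}{\varepsilon^2}\right).$$

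*For $\varepsilon\le1/8$ and $\delta\le10^{-4}$, there is such an ensemble, consisting of unitary errors, for which every incoherent certifier needs this order of queries.*

The following lemma connects the generator to the test.

**Lemma 4.** *If $t>0$ and $tg\le1/2$, then every probe satisfies*

$$r_\rho(e^{t\mathcal L})\ge c\left(t^2\operatorname{Tr}\rho H^2+t\operatorname{Tr}\rho A\right)\ge c\,t^2\operatorname{Tr}\rho(H^2+A^2).$$

*Proof sketch of Theorem 3.* Apply Lemma 3 with $Q=H^2+A^2$, and then apply matrix concentration under $\nu$. For the lower bound, give the levels independent, truncated exponential phases. With probability well above $\delta$, the largest phase exceeds a typical one by a factor of order $\ell$. The proofs are in Appendices B and C. ∎

### B. Query complexity for coherent algorithms

**Theorem 4.** *(a) Every log-concave channel or generator ensemble has a coherent $(\varepsilon,\delta)$-certifier that uses no inverse and makes*

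$$O\!\left(\min\{d,\ \ell^2,\ \delta^{-5}\ell\}/\varepsilon\right)$$

*queries.*

*(b) Every log-concave generator ensemble of unitary errors has a coherent $(\varepsilon,\delta)$-certifier that makes $O(\min\{\sqrt d,\ell\}/\varepsilon)$ queries to the unitary and its inverse. For $\varepsilon\le1/8$ and $\delta\le10^{-4}$, this order is necessary for some such ensemble.*

At fixed $\delta\le10^{-4}$, the coherent complexity of the generator class is therefore $\Theta(\log d/\varepsilon)$. For unitary errors in this class, the order is the same with and without the inverse.

The algorithm in part (a) is the fixed-probe test with the gate applied several times in each round. It also tolerates small errors. An $N$-query algorithm that always accepts $\mathcal I$ accepts any channel with probability at least $1-ND/2$. At fixed $\delta$, it thus accepts, with probability at least $2/3$, every channel with $D\le c_\delta\varepsilon/\log d$, whether or not that channel belongs to the ensemble.

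## VI. Discussion

For log-concave channel ensembles, certification in diamond distance has a cost bounded independently of the number of qubits. For log-concave generators of bounded strength, the cost is polynomial in that number. In both cases, the incoherent complexity reaches its worst-case value only when the allowed exceptional fraction is doubly exponentially small in $n$.

These are bounds on queries. Without symmetry, the probe depends on the ensemble and may be expensive to compute or prepare. The ensemble of Ref. [1] belongs to neither of our classes, so their average-case theorem is not a special case of ours. A composition of gates with log-concave errors need not be log-concave either, and deep circuits require a separate analysis.

Two coherent complexities remain undetermined. For generators without inverse queries, our bounds match at fixed $\delta$ but not for all $\delta$. For channel ensembles, we have proved only upper bounds.

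## References

[1] S. Jeon and C. Oh, On the query complexity of unitary channel certification, npj Quantum Inf. **12**, 2 (2026); arXiv:2507.17254.

[2] O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir, Quantum channel certification with incoherent measurements, COLT (2023).

[3] G. Rosenthal, H. Aaronson, S. Subramanian, A. Datta, and T. Gur, Quantum channel testing in average-case distance, arXiv:2409.12566.

[4] K. Chen, Q. Wang, and Z. Zhang, Strict hierarchy for quantum channel certification to unitary, arXiv:2604.26900.

[5] J. Bao and Q. Wang, Optimal diamond distance estimation for unitary channels, arXiv:2610.40623.

[6] A. Montanaro and R. de Wolf, A survey of quantum property testing, Theory of Computing Graduate Surveys **7** (2016).

[7] H. Ghosh, A. Jackson, and A. Datta, Unitary channel testing under a depolarizing noise assumption, arXiv:2606.10730.

[8] I. Nechita, Z. Puchała, Ł. Pawela, and K. Życzkowski, Almost all quantum channels are equidistant, J. Math. Phys. **59**, 052201 (2018).

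[9] Y. R. Sanders, J. J. Wallman, and B. C. Sanders, Bounding quantum gate error rate based on reported average fidelity, arXiv:1501.04932.

[10] R. Kueng, D. M. Long, A. C. Doherty, and S. T. Flammia, Comparing experiments to the fault-tolerance threshold, arXiv:1510.05653.

[11] H. Zhu and H. Zhang, Efficient verification of quantum gates with local operations, Phys. Rev. A **101**, 042316 (2020).

[12] R. Lin and G. Li, Probe geometry and the cost of quantum gate certification, arXiv:2611.40682.

[13] P. Bizeul, B. Klartag, and J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

[14] K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the Poincaré constant of isotropic log-concave measures, arXiv:2610.07728.

[15] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).

[16] R. Aoun, M. Banna, and P. Youssef, Matrix Poincaré inequalities and concentration, arXiv:1910.13797.

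[17] D. Huang and J. A. Tropp, From Poincaré inequalities to nonlinear matrix concentration, arXiv:2006.16561.

[18] M. Gromov and V. D. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. **105**, 843 (1983).

[19] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. **8**, 233 (2001).

[20] V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, Completely positive dynamical semigroups of $N$-level systems, J. Math. Phys. **17**, 821 (1976).

[21] A. Carignan-Dugas, M. Alexander, and J. Emerson, A polar decomposition for quantum channels, Quantum **3**, 173 (2019).

[22] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).

[23] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. **305**, 53 (2002).

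[24] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

[25] T. S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, APPROX–RANDOM (2009).

[26] Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. Syst. Sci. **55**, 119 (1997).

---

# Appendices

We use three known facts about a log-concave random vector $x$ with covariance matrix $\Sigma$. Complex vectors are regarded as real vectors of twice the dimension.

**(F1) KLS inequality [13,14].** There is an absolute constant $\kappa$ such that $\operatorname{Var}f(x)\le\kappa\|\Sigma\|\,\mathbb E\|\nabla f(x)\|^2$ for every locally Lipschitz, square-integrable $f$.

**(F2) Concentration, a consequence of (F1) [18].** For $1$-Lipschitz $f$ and $u\ge1$, we have $\Pr\{f>\mathbb Ef+Cu\|\Sigma\|^{1/2}\}\le e^{-u}$.

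**(F3) Small-ball estimate [19].** For $\eta>0$, we have $\Pr\{\|x\|<\eta\,(\mathbb E\|x\|^2)^{1/2}\}\le C\eta$. This is the Carbery–Wright inequality for the polynomial $\|x\|^2$.

Our constants depend polynomially on $\kappa$, and all our vectors have dimension polynomial in $d$. With Klartag's earlier logarithmic bound [15] in place of (F1), every upper bound holds with an extra factor polylogarithmic in $d$.

We also need the following lemma, proved in Appendix D.

**Lemma 5.** *Let $X$ be a log-concave random $m\times m$ matrix.*

*(a) If $X$ is Hermitian and $\|\mathbb EX^2\|\le\sigma^2$, then $\Pr\{\|X\|>C\sigma(\ln m+u)\}\le e^{-u}$ for $u\ge1$.*

*(b) If $\|\mathbb EX^\dagger X\|\le\sigma^2$ and $\|\mathbb EXX^\dagger\|\le\sigma^2$, then $\mathbb E\|X^2v\|^2\le C\sigma^4$ for every unit vector $v$.*

*(c) If $X\succeq0$, then $\|\mathbb EX^2\|\le C\|\mathbb EX\|^2$.*

## Appendix A: Upper bounds for channel ensembles

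### 1. Upper bound in Theorem 1

Fix $0<s\le1$. Apply Lemma 3 to $Q=B$ with threshold $4s$, and let $\rho$ be the resulting probe. We claim that

$$\mu\{r_\rho\le s,\ D>C\sqrt{ks}\}\le\delta .\tag{A1}$$

By Lemma 1, $r_\rho\le s$ implies $\operatorname{Tr}\rho B\le4s$ and $\tau(B)\le2s$. In case (i) of Lemma 3, the claim follows at once.

In case (ii), we have $\|\mathbb E_\nu B\|\le8s$. Lemma 2 with $u=2k$ shows that $S=\{\|W\|>C\sqrt{ks}\}$ satisfies $\nu(S)\le\delta^2$. Hence $\mu(S\cap\{r_\rho\le s\})\le\delta$. On $\{r_\rho\le s\}\setminus S$, Lemma 1 gives $D\le4C\sqrt{ks}+4s$. Since $s\le1\le k$, this proves (A1).

Choose $s=c\varepsilon^2/k$, so that the threshold in (A1) is below $\varepsilon$. Algorithm 1 is then a certifier with $O(k/\varepsilon^2)$ queries.

For the other term of the minimum, use $\|B\|\le d\,\tau(B)$ and $\tau(B)\le1$ in Lemma 1. This gives

$$D\le6\sqrt{d\,\tau(B)}\tag{A2}$$

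for every channel. The probe $I/d$ therefore needs $O(d/\varepsilon^2)$ queries, as in Ref. [4]. ∎

### 2. Proof of Theorem 2

Conjugation by $U$ sends $B$ to $UBU^\dagger$. If $\mu$ is Pauli invariant, the convex function $Z$ in Eq. (1) is invariant under Pauli conjugation of $\rho$. Averaging a minimizer over the Pauli group shows that $I/d$ is a minimizer. Since $r_{I/d}=r$, Eq. (A1) is the inequality in part (a).

If $\mu$ is Clifford invariant, then so is $\nu$, because its weight depends only on $\tau(B)$. Repeat the proof of (A1) with $\delta=e^{-d}$ and $u=2d$, using the second bound of Lemma 2. This gives the inequality in part (b).

A round of the random-state test fails with probability at least $2r/3$. The query bounds follow from the two inequalities and (A2). ∎

## Appendix B: Upper bounds for generator ensembles

The Lindblad form gives $D(e^{\mathcal L})\le\|\mathcal L\|_\diamond\le2g$.

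### 1. Upper bounds in Theorems 3 and 4(b)

Let $Q=H^2+A^2$. The function $\operatorname{Tr}\rho Q=\|H\sqrt\rho\|_2^2+\|A\sqrt\rho\|_2^2$ is convex in $\mathcal L$, so Lemma 3 applies.

In case (ii), both $\|\mathbb E_\nu H^2\|$ and $\|\mathbb E_\nu A^2\|$ are at most $2s$. Lemma 5(a) with $u=2k+1$ then gives $\nu\{g>C\ell\sqrt s\}\le\delta^2$. In either case, for every $s>0$ we obtain a probe with

$$\mu\{\operatorname{Tr}\rho Q\le s,\ g>C\ell\sqrt s\}\le\delta .\tag{B1}$$

Take $s=c\varepsilon^2/\ell^2$ and apply Lemma 4 with $t=1$. Outside a set of measure $\delta$, the condition $D\ge\varepsilon$ implies $r_\rho\ge c\varepsilon^2/\ell^2$. By (A2), the probe $I/d$ instead gives $r_\rho\ge c\varepsilon^2/d$. The better of the two probes proves the upper bound in Theorem 3.

For a unitary error $U$, the reflection about $(U\otimes I)|\psi_\rho\rangle$ costs one query to $U$ and one to $U^\dagger$. Amplitude amplification [23] distinguishes $r_\rho=0$ from $r_\rho\ge s'$ with $O(1/\sqrt{s'})$ reflections and one-sided error. This proves the upper bound in Theorem 4(b). ∎

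### 2. Proof of Theorem 4(a)

The bound $O(d/\varepsilon)$ holds for all channels by Theorem 3.1 of Ref. [4], whose algorithm always accepts $\mathcal I$. We prove the other two bounds.

**Reduction to generators.** Given a channel ensemble, put $\mathcal L=(\mathcal E-\mathcal I)/12$, which is log-concave. By (D1) and (D2) below, it is a Lindblad generator with $A=B/12$ and $H=i(W-W^\dagger)/24$. For a unit vector $v$,

$$\langle v|B|v\rangle\le2\sum_a\|K_av\|^2+2\sum_a|\tau(K_a)|^2\le4 .$$

Thus $\|B\|\le4$, $\|W\|\le2$ and $g\le1/2$. Also $D(\mathcal E)=12\|\mathcal L\|_\diamond\le24g$.

Applying $\mathcal E$ a Poisson number of times, with mean $1/12$, implements $e^{\mathcal L}$. Simulating $N$ uses of $e^{\mathcal L}$ takes more than $N$ queries with probability at most $1/12$. In that event we stop and accept.

For both classes it therefore suffices, given $e^{\mathcal L}$, to reject with probability $0.9$ whenever $g\ge\varepsilon':=\varepsilon/24$, outside a set of measure $\delta$.

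**The bound $O(\ell^2/\varepsilon)$.** Let $J$ be the largest integer with $2^J\le1/(2\varepsilon')$. For $0\le j\le J$, put

$$t_j=2^j,\qquad \delta_j=2^{-(J-j+1)}\delta,\qquad \ell_j=\ln(d/\delta_j).$$

By (B1), there is a probe $\rho_j$ such that, outside a set of measure $\delta_j$, the condition $g>1/(4t_j)$ implies $\operatorname{Tr}\rho_jQ>c/(t_j\ell_j)^2$. For each $j$, run Algorithm 1 on $e^{t_j\mathcal L}$ with this probe and $O(\ell_j^2)$ rounds. Reject if any run rejects.

If $\varepsilon'\le g\le1/2$, some $j$ satisfies $1/4<t_jg\le1/2$. Outside the exceptional sets, Lemma 4 gives $r_{\rho_j}(e^{t_j\mathcal L})\ge c/\ell_j^2$ for that $j$. The exceptional sets have total measure at most $\delta$. The number of queries is at most

$$C\sum_{j=0}^J2^j(\ell+J-j+1)^2=O(\ell^2/\varepsilon).$$

**The bound $O(\delta^{-5}\ell/\varepsilon)$.** Let $\sigma^2=\max\{\|\mathbb EH^2\|,\|\mathbb EA^2\|\}$. If $\sigma\le c\varepsilon/\ell$, then Lemma 5(a) gives $\mu\{g\ge\varepsilon'\}\le\delta$, and no query is needed. Assume $\sigma>c\varepsilon/\ell$.

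*Case 1: $\|\mathbb EA^2\|\ge\sigma^2/4$.* Lemma 5(c) gives $\|\mathbb EA\|\ge c\sigma$. Let the probe be a top eigenvector $v$ of $\mathbb EA$. By (F3), $\langle v|A|v\rangle\ge c\delta\sigma$ except with probability $\delta$. Lemma 4 with $t=1$ shows that $O(1/(\delta\sigma))$ queries suffice.

*Case 2: $\|\mathbb EA^2\|<\sigma^2/4$.* Let the probe be a top eigenvector $v$ of $\mathbb EH^2$, so that $\mathbb E\|Hv\|^2=\sigma^2$. Put $G=iH+A/2$, and write $\|X\|_\tau=\tau(X^\dagger X)^{1/2}$.

Since $\mathbb E\|A^\circ v\|^2\le\sigma^2$, we have $(\mathbb E\|G^\circ v\|^2)^{1/2}\ge\sigma/2$. Both $\mathbb EG^\dagger G$ and $\mathbb EGG^\dagger$ have norm at most $3\sigma^2$. By (F3), Lemma 5(b) and Markov's inequality, except with probability $\delta$,

$$\|G^\circ v\|\ge c\delta\sigma,\qquad \|G^2v\|+\|G^2\|_\tau\le C\sigma^2/\sqrt\delta .$$

The operator $K_0=e^{-tG}$ is a Kraus operator of $e^{t\mathcal L}$, and $e^{-sG}$ is a contraction for $s\ge0$ (Appendix D.5). Taylor's formula reads

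$$K_0=I-tG+\int_0^t(t-s)e^{-sG}\,ds\;G^2 .$$

It gives

$$\|K_0^\circ v\|\ge t\|G^\circ v\|-\tfrac{t^2}2\left(\|G^2v\|+\|G^2\|_\tau\right)\ge c\,t\delta\sigma$$

for all $t\le T:=c_1\delta^{3/2}/\sigma$, where $c_1$ is a small absolute constant.

If $T\ge1$, take $t=\lfloor T\rfloor$. Lemma 1 gives $r_\rho(e^{t\mathcal L})\ge\|K_0^\circ v\|^2/4\ge c\delta^5$. Hence $O(\delta^{-5}/\sigma)$ queries suffice.

If $T<1$, take $t=1$ and apply (F3) to $Hv$ instead. Except with probability $\delta$, Lemma 4 gives $r_\rho\ge c\|Hv\|^2\ge c\delta^2\sigma^2\ge c\delta^5$. Hence $O(\delta^{-5})$ queries suffice.

Each of these counts is $O(\delta^{-5}\ell/\varepsilon)$. ∎

## Appendix C: Lower bounds

The first part of the next lemma is a stopping argument in the spirit of Hellinger subadditivity [25]. The second is the hybrid argument [24].

**Lemma 6.** *Let $S\subseteq\{D\ge\varepsilon\}$ satisfy $\mu(S)\ge10\delta$, and let $P=\mu(\,\cdot\mid S)$.*

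*(a) Suppose that on every fixed pure input, with any ancilla, the output infidelity has $P$-expectation at most $\beta$. Then an incoherent $(\varepsilon,\delta)$-certifier needs $\Omega(1/\beta)$ queries.*

*(b) Suppose that the errors are unitaries $U=e^{-i\Theta}$ with $\Theta$ Hermitian and $\|\mathbb E_P\Theta^2\|\le\beta$. Then a coherent $(\varepsilon,\delta)$-certifier needs $\Omega(1/\sqrt\beta)$ queries, even with the inverse.*

*Proof.* The exceptional set of a certifier has $P$-measure at most $1/10$. The certifier therefore rejects $\mathcal E\sim P$ with probability at least $0.6$, and it rejects $\mathcal I$ with probability at most $1/3$. Let $p_{\mathcal E}$ and $p_0$ be the distributions of its classical record. Then

$$\mathbb E_P\operatorname{TV}(p_0,p_{\mathcal E})\ge\tfrac14 .\tag{C1}$$

(a) By enlarging the ancilla, assume that all inputs are pure. Fix $\mathcal E$. Let $r_i$ be its infidelity on the $i$th input, which is a function of the earlier record. Put $\eta=1/800$. Define a third distribution $p'$ by answering query $i$ with $\mathcal E$ if $r_1+\dots+r_i\le\eta$, and with $\mathcal I$ otherwise.

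At a step answered with $\mathcal E$, the conditional outcome distributions of $p'$ and $p_0$ have Bhattacharyya coefficient at least $\sqrt{1-r_i}\ge1-r_i$. At the other steps they agree. For $r_i\le b$, we have $(1-r_i)(1-b+r_i)\ge1-b$. Backward induction on the unused budget $b$ shows that $p'$ and $p_0$ have coefficient at least $1-\eta$. Hence $\operatorname{TV}(p_0,p')\le\sqrt{2\eta}$.

The distributions $p'$ and $p_{\mathcal E}$ coincide outside the event $T=\{\sum_ir_i>\eta\}$. Therefore

$$\operatorname{TV}(p_0,p_{\mathcal E})\le\sqrt{2\eta}+p'(T)\le2\sqrt{2\eta}+\frac1\eta\,\mathbb E_{p_0}\sum_ir_i .$$

Under $p_0$, the inputs do not depend on $\mathcal E$. Averaging over $P$ and using (C1) gives $1/4\le1/10+800N\beta$.

(b) Purify the algorithm. Let $|\phi_i\rangle$ be its state before query $i$ when $U=I$. The final states for $U$ and $I$ differ in norm by at most

$$\sum_i\|(U^{\pm1}-I)\phi_i\|\le\sum_i\|\Theta\phi_i\| .$$

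The $P$-expectation of this sum is at most $N\sqrt\beta$. Now use (C1). ∎

### 1. Lower bound in Theorem 1

Let $m=\min\{d-1,\ 1+\lfloor\log_2(1/(10\delta))\rfloor\}$, so that $m\ge1$ and $m\ge c\min\{d,k\}$. Choose $\theta$ with $|e^{i\theta}-1|=2\varepsilon$. Put $U_j=I+(e^{i\theta}-1)|j\rangle\langle j|$ for $1\le j\le m$, which leaves the level $|0\rangle$ untouched. Define

$$\mathcal E_p(X)=\sum_{j=1}^mp_jU_jXU_j^\dagger ,$$

with $p$ uniform on the probability simplex. This is a log-concave channel ensemble.

The event $S=\{\max_jp_j\ge1/2\}$ has probability at least $2^{-(m-1)}\ge10\delta$. The input $(|0\rangle+|j\rangle)/\sqrt2$ shows that $D\ge2\varepsilon p_j$, so $D\ge\varepsilon$ on $S$.

On a pure input with reduced state $\omega$, the infidelity is

$$\sum_jp_j\left(1-|\operatorname{Tr}\omega U_j|^2\right)\le\sum_jp_j\|(U_j-I)\sqrt\omega\|_2^2=4\varepsilon^2\sum_jp_j\omega_{jj}.$$

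By symmetry, $\mathbb E_Pp_j=1/m$. Lemma 6(a) with $\beta=4\varepsilon^2/m$ completes the proof. ∎

### 2. Lower bounds in Theorems 3 and 4(b)

Let $m=d-1$ and $\Theta=\operatorname{diag}(0,\theta_1,\dots,\theta_m)$. Take the $\theta_j$ independent, with density proportional to $e^{-\lambda\theta}$ on $[0,4\varepsilon]$, where $\lambda=\ell/(4\varepsilon)$. The errors $e^{-i\Theta}$ form a log-concave generator ensemble with $g=\|\Theta^\circ\|\le4\varepsilon\le1/2$.

Let $S=\{\max_j\theta_j\ge2\varepsilon\}$. On $S$, we have $D\ge2\sin\varepsilon\ge\varepsilon$. Each coordinate exceeds $2\varepsilon$ with probability

$$q=\frac1{1+e^{\ell/2}}\ge\frac12\sqrt{\frac\delta d}.$$

Consequently $\mu(S)\ge\frac12\min\{1,mq\}\ge\sqrt\delta/8\ge10\delta$.

Condition on the first index at which $\theta_j\ge2\varepsilon$. The earlier coordinates are conditioned to be small, which lowers their second moments. The later ones are unchanged. Thus $\mathbb E_P\sum_j\theta_j^2\le2m/\lambda^2+16\varepsilon^2$. By permutation symmetry,

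$$\|\mathbb E_P\Theta^2\|\le\frac{32\varepsilon^2}{\ell^2}+\frac{16\varepsilon^2}{m}\le\frac{C\varepsilon^2}{\min\{d,\ell^2\}} .$$

The infidelity on a pure input with reduced state $\omega$ is at most $\operatorname{Tr}\omega\Theta^2$. The two parts of Lemma 6 give the two lower bounds. ∎

## Appendix D: Proofs of the technical lemmas

### 1. Proof of Lemma 1

Put $F=\sum_a|\tau(K_a)|^2$. Expanding $K_a=\tau(K_a)I+K_a^\circ$ gives

$$\mathcal E(X)=FX+WX+XW^\dagger+\sum_aK_a^\circ XK_a^{\circ\dagger}.\tag{D1}$$

Trace preservation gives

$$B=(1-F)I-W-W^\dagger,\qquad\text{and hence}\qquad\tau(B)=1-F.\tag{D2}$$

The last term of (D1) is a completely positive map of diamond norm $\|B\|$. Therefore

$$D\le\tau(B)+2\|W\|+\|B\|\le2\tau(B)+4\|W\| .$$

The Cauchy–Schwarz inequality gives $\|Wv\|^2\le F\langle v|B|v\rangle$, so $\|W\|^2\le\|B\|$.

Let $\omega=(\rho+I/d)/2$ and $z_a=\operatorname{Tr}\omega K_a$. Then

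$$r_\rho=1-\sum_a|z_a|^2=\sum_a\|(K_a-z_aI)\sqrt\omega\|_2^2 .$$

Splitting $\omega$ into its two parts gives

$$r_\rho=\tfrac12\tau(B)+\tfrac12\sum_a\left(\|(K_a-z_aI)\sqrt\rho\|_2^2+|z_a-\tau(K_a)|^2\right).$$

By the triangle inequality, each term of the sum is at least $\frac12\|K_a^\circ\sqrt\rho\|_2^2$. This proves the last claim. ∎

### 2. Proof of Lemma 5

Write $X=\bar X+\sum_ix_iX_i$, where $x$ is real, log-concave and centered, with identity covariance. Then $\mathbb EX^\dagger X=\bar X^\dagger\bar X+\sum_iX_i^\dagger X_i$. In (a) and (b), it follows that $\|\bar X\|\le\sigma$ and $\sum_iX_i^\dagger X_i\preceq\sigma^2I$.

(a) We follow the method of Ref. [17]. Let $y=x-x'$, where $x'$ is an independent copy of $x$, and put $R=\sum_iy_iX_i$. The vector $y$ is log-concave and symmetric, with covariance $2I$. For odd $p$, we have $\mathbb ER^p=0$.

In an eigenbasis of $R$, the $(a,b)$ entry of $\partial_iR^p$ has modulus at most $p\max\{|\lambda_a|,|\lambda_b|\}^{p-1}|(X_i)_{ab}|$. Hence

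$$\|\partial_iR^p\|_2^2\le2p^2\operatorname{Tr}X_i^2R^{2p-2}.$$

Apply (F1) to the real and imaginary parts of every entry of $R^p$ in a fixed basis, and sum. This gives

$$\mathbb E\operatorname{Tr}R^{2p}\le4\kappa p^2\sigma^2\,\mathbb E\operatorname{Tr}R^{2p-2}.$$

Hölder's inequality yields $\mathbb E\operatorname{Tr}R^{2p}\le m(4\kappa p^2\sigma^2)^p$. Jensen's inequality gives $\mathbb E\|X-\bar X\|^{2p}\le\mathbb E\|R\|^{2p}$. To finish, use Markov's inequality with the least odd $p\ge\ln m+u$.

(b) For unit vectors $v$ and $w$,

$$|\mathbb E\langle w|X^2|v\rangle|^2\le\mathbb E\|X^\dagger w\|^2\;\mathbb E\|Xv\|^2\le\sigma^4 .$$

Applying (F1) to the coordinates of $X^2v$ therefore gives

$$\mathbb E\|X^2v\|^2\le\sigma^4+2\kappa\sum_i\mathbb E\left(\|X_iXv\|^2+\|XX_iv\|^2\right)\le(1+4\kappa)\sigma^4 .$$

(c) Let $\sigma^2=\|\mathbb EX^2\|$, and let $v$ be a corresponding unit eigenvector. Let $\lambda\ge0$ be the outcome of drawing $X$ and measuring it in the state $v$. By Hölder's inequality and part (b),

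$$\sigma^2=\mathbb E\lambda^2\le(\mathbb E\lambda)^{2/3}(\mathbb E\lambda^4)^{1/3}\le\|\mathbb EX\|^{2/3}\left((1+4\kappa)\sigma^4\right)^{1/3}.$$

Thus $\sigma^2\le(1+4\kappa)\|\mathbb EX\|^2$. ∎

### 3. Proof of Lemma 2

**Process matrix.** Let $P_0=I,P_1,\dots,P_{d^2-1}$ be the Pauli operators, and write $\mathcal E(X)=\sum_{a,b}\chi_{ab}P_aXP_b$. The matrix $\chi$ is positive semidefinite and linear in $\mathcal E$. Separating the index $0$ gives

$$\chi=\begin{pmatrix}F&x^\dagger\\x&Y\end{pmatrix},\qquad W=\sum_{a\ge1}x_aP_a,\qquad B=\Lambda(Y):=\sum_{a,b\ge1}Y_{ab}P_bP_a .$$

The map $\Lambda$ is positive, and $\Lambda(xx^\dagger)=W^\dagger W$. Since $\chi\succeq0$ and $F\le1$, we have $Y\succeq xx^\dagger$.

Let $\bar Y=\mathbb E_\nu Y$. Almost surely, $x$ and $Y$ are supported on the range of $\bar Y$. If $\bar Y=0$, there is nothing to prove. Otherwise restrict to that range and define

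$$\hat x=\bar Y^{-1/2}x,\qquad \hat Y=\bar Y^{-1/2}Y\bar Y^{-1/2}.$$

Then $\hat Y\succeq\hat x\hat x^\dagger$ and $\mathbb E\hat Y=I$. Applying $\Lambda$ to the inequality $xx^\dagger\preceq\|\hat x\|^2\bar Y$ gives

$$\|W\|^2\le\beta\,\|\hat x\|^2 .\tag{D3}$$

**Second moment.** The matrix

$$\Xi=\begin{pmatrix}1&\hat x^\dagger\\\hat x&\hat Y\end{pmatrix}$$

is positive semidefinite. It is log-concave because it is an affine function of $\mathcal E$. Its mean is positive semidefinite with identity diagonal blocks, so $\|\mathbb E\Xi\|\le2$. The first diagonal entry of $\Xi^2$ is $1+\|\hat x\|^2$. Lemma 5(c) now gives

$$\mathbb E\|\hat x\|^2\le C_0\tag{D4}$$

for an absolute constant $C_0$. This is the step that removes the dimension: positivity alone gives only $\mathbb E\|\hat x\|^2\le d^2-1$.

**Tail.** Let $M=\mathbb E\hat x\hat x^\dagger$. Let $\Pi$ project onto its eigenspaces with eigenvalue greater than $1/u$. By (D4), the rank of $\Pi$ is at most $C_0u$.

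If $\Pi\ne0$, then on its range $\Pi\hat Y\Pi$ is positive semidefinite and log-concave, with mean $I$. Lemma 5(c) and (a) show that, except with probability $e^{-u}/2$,

$$\|\Pi\hat x\|^2\le\|\Pi\hat Y\Pi\|\le C\left(\ln(C_0u)+u+1\right)\le Cu .$$

The vector $(I-\Pi)\hat x$ has covariance of norm at most $1/u$, and its expected norm is at most $\sqrt{C_0}$. By (F2), except with probability $e^{-u}/2$,

$$\|(I-\Pi)\hat x\|\le\sqrt{C_0}+\frac{C(u+1)}{\sqrt u}\le C\sqrt u .$$

Together with (D3), these two estimates prove the first claim.

**Clifford invariance.** The Clifford group is a unitary 2-design, so it acts irreducibly by conjugation on the traceless matrices. If $\nu$ is invariant, Schur's lemma makes both $\bar Y$ and $M$ multiples of the identity. Equation (D4) then gives $\|M\|\le C_0/(d^2-1)$. By (F2), $\|\hat x\|\le C(1+u/d)$ except with probability $e^{-u}$. Equation (D3) proves the second claim. ∎

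### 4. Proof of Lemma 3

A minimizer exists by compactness. Let $w=e^{-(k/s)\operatorname{Tr}\rho Q}$ and $Z=Z(\rho)\le1$. The weight $w$ is log-concave, so $\nu=w\mu/Z$ is log-concave. On $\{\operatorname{Tr}\rho Q\le s\}$, we have $w\ge\delta$. Therefore, for every event $S$,

$$\mu\left(S\cap\{\operatorname{Tr}\rho Q\le s\}\right)\le\frac{Z\,\nu(S)}{\delta}.$$

If $Z\le\delta^2$, taking $S$ to be the whole space gives (i).

Suppose that $Z>\delta^2$. For any density matrix $\rho'$, the derivative of $Z$ at $\rho$ in the direction $\rho'-\rho$ is nonnegative. This says that $\mathbb E_\nu\operatorname{Tr}\rho'Q\le\mathbb E_\nu\operatorname{Tr}\rho Q$. Maximizing over $\rho'$ gives $\|\mathbb E_\nu Q\|=\mathbb E_\nu\operatorname{Tr}\rho Q$. By Jensen's inequality,

$$\exp\!\left(\frac ks\,\mathbb E_\nu\operatorname{Tr}\rho Q\right)\le\mathbb E_\nu\frac1w=\frac1Z<e^{2k}.$$

Hence $\|\mathbb E_\nu Q\|\le2s$, which gives (ii). ∎

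### 5. Proof of Lemma 4

Put $G=iH+A/2$, so that $\|G\|\le g$ and $G+G^\dagger=A\succeq0$. Then $e^{-sG}$ is a contraction for $s\ge0$. Expanding $e^{t\mathcal L}$ in the number of jumps gives

$$e^{t\mathcal L}(X)=K_0XK_0^\dagger+\sum_a\int_0^tK_{a,s}XK_{a,s}^\dagger\,ds+\mathcal R(X).$$

Here $K_0=e^{-tG}$, $K_{a,s}=e^{-(t-s)G}J_ae^{-sG}$, and $\mathcal R$ is completely positive. Each term contributes a positive semidefinite summand to the matrix $B$ of $e^{t\mathcal L}$.

Abbreviate $r=r_\rho(e^{t\mathcal L})\le1$. By Lemma 1, $\tau(B)\le2r$ and $\operatorname{Tr}\rho B\le4r$. As before, $\|X\|_\tau=\tau(X^\dagger X)^{1/2}$.

**Average jump rate.** We have $\|K_{a,s}-J_a\|_\tau\le tg\|J_a\|_\tau\le\frac12\|J_a\|_\tau$. Since $J_a$ is traceless, $\|K_{a,s}^\circ\|_\tau\ge\frac12\|J_a\|_\tau$. Summing the squares and integrating gives

$$t\,\tau(A)\le4\tau(B)\le8r .\tag{D5}$$

**No-jump term.** Write $I-K_0=t(I-S)G$, where $S=t^{-1}\int_0^t(I-e^{-sG})\,ds$ has norm at most $1/4$. Since $\tau(G)=\tau(A)/2$,

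$$\sqrt{2r}\ge\|K_0^\circ\|_\tau\ge t\|G^\circ\|_\tau-\tfrac t4\|G\|_\tau\ge\tfrac{3t}4\|G\|_\tau-\tfrac t2\tau(A).$$

With (D5), this gives $t\|G\|_\tau\le C\sqrt r$, and hence $|1-\tau(K_0)|\le C\sqrt r$. It follows that

$$\tfrac{3t}4\|G\sqrt\rho\|_2\le\|(I-K_0)\sqrt\rho\|_2\le\|K_0^\circ\sqrt\rho\|_2+|1-\tau(K_0)|\le C\sqrt r .\tag{D6}$$

**Jump rate on the probe.** Complete $K_0$ to a Kraus representation $K_0,K_1,\dots$ of $e^{t\mathcal L}$. Then

$$\Gamma:=\sum_{j\ge1}K_j^\dagger K_j=I-K_0^\dagger K_0=\int_0^te^{-sG^\dagger}Ae^{-sG}\,ds .$$

In particular, $\sum_{j\ge1}|\tau(K_j)|^2\le\tau(\Gamma)\le t\,\tau(A)\le8r$. Therefore

$$\operatorname{Tr}\rho\Gamma\le2\operatorname{Tr}\rho B+2\sum_{j\ge1}|\tau(K_j)|^2\le24r .$$

Since $\|(I-e^{-sG})\sqrt\rho\|_2\le s\|G\sqrt\rho\|_2$, we also have

$$\operatorname{Tr}\rho A\le2\|\sqrt A\,e^{-sG}\sqrt\rho\|_2^2+2\|A\|s^2\|G\sqrt\rho\|_2^2 .$$

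Integrate over $0\le s\le t$, and use (D6) and $t\|A\|\le1/2$. The result is $t\operatorname{Tr}\rho A\le Cr$.

Finally, $t^2A^2\preceq tA$, which gives the second inequality of the lemma. It also gives

$$t\|H\sqrt\rho\|_2\le t\|G\sqrt\rho\|_2+\tfrac t2\|A\sqrt\rho\|_2\le C\sqrt r ,$$

which completes the proof of the first. ∎
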